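\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\eps}{\varepsilon}

\title{Random-Walk Perturbation and the Last Step of the Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Devroye, Lugosi and Neu that
following the leader under random-walk perturbations keeps the expected
regret and the expected number of switches of order $\sqrt{n\log N}$, for
$n$ rounds and $N$ experts. By exchangeability, the last step of the leading
walk is almost unbiased. In a close race, however, this step has a constant
bias. Hence close races, and with them switches, are rare. The argument needs
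no computation with binomial probabilities. It gives the original leading
constant, removes the logarithmic term, and covers every way of breaking ties.
\end{abstract}

\begin{IEEEkeywords}
Online learning, Follow the Perturbed Leader, Switching costs, Exchangeability
\end{IEEEkeywords}

\section{Preliminaries}

This note concerns prediction with expert advice against an oblivious
adversary \cite{CBL06}. Losses $\ell_{i,t}\in[0,1]$ are fixed in advance for
the actions $i=1,\dots,N$ and the rounds $t=1,\dots,n$. In round $t$ a
forecaster picks a possibly random action $I_t$, pays $\ell_{I_t,t}$, and then
sees all losses of that round. Write $L_{i,t}=\sum_{s=1}^t\ell_{i,s}$ and
$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t}$. The forecaster is judged by its
{\sl regret} and its {\sl number of switches},
\[
R_n=\widehat L_n-\min_i L_{i,n}
\qquad\text{and}\qquad
C_n=\sum_{t=2}^n\II{I_t\ne I_{t-1}}~.
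\]

Several forecasters keep both expectations of order $\sqrt{n\log N}$. Kalai
and Vempala~\cite{KV05} achieve this with a version of the perturbed leader
of Hannan~\cite{Han57}, and Geulen, V\"ocking and Winkler~\cite{GVW10} with a
lazy version of exponential weights. Devroye, Lugosi and Neu~\cite{DLN13}
(see also \cite{DLN15}) achieve it with no tuning at all, by adding an
independent random walk to each cumulative loss. Altschuler and
Talwar~\cite{AT18} obtain high-probability bounds by restarting such
forecasters.

Our purpose is a simpler proof of the main result, Theorem~1, of
\cite{DLN13}. (We do not treat its Gaussian variant for combinatorial
problems.) The original proof estimates the probability that a {\sl lead
pack} of nearly optimal actions has more than one member. It decomposes
according to the identity and the position of the leader, shifts the binomial
distribution, and bounds the resulting ratio of binomial coefficients.
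Komiyama, Mehta and Mortazavi~\cite{KMM25} extend this method to Poisson
binomial variables. We know of no earlier proof of the theorem that avoids it.

From \cite{DLN13} we keep the reduction of regret to switches, the notion of
a lead pack, and the use of the expected maximum of the walks. We make two
changes. First, we form the pack after the losses are added but before the
walks move, which halves its width. Second, we replace the binomial
computation by an upper and a lower bound on the mean of the leader's last
step. The second idea has two close relatives. Abernethy, Lee, Sinha and
Tewari~\cite{ALST14} bound the regret under Gaussian perturbations by writing
the trace of a Hessian in terms of the expected perturbation of the leader.
In Boolean analysis, the sensitivity of a monotone function is classically
bounded through its correlation with the sum of the coordinates, an argument
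that Kane~\cite{Kan14} extends to intersections of halfspaces. No result from
these papers is needed below.

\section{The algorithm}

Algorithm~\ref{alg} recalls the forecaster of \cite{DLN13}. We call $Y_{i,t}$
the {\sl score} of action $i$, and any action of minimal score a {\sl leader}.
We write $\bX_t=(X_{i,t})_{i\le N}$ and $\bZ_t=(Z_{i,t})_{i\le N}$.

\begin{algorithm}
Start from $Z_{i,0}=0$ for every $i$. {\bfseries In round $t=1,2,\dots$:}
\begin{enumerate}
\item Draw fresh independent steps $X_{1,t},\dots,X_{N,t}$, each uniform on
$\{-\frac12,\frac12\}$.
\item Put $Z_{i,t}=Z_{i,t-1}+X_{i,t}$ and $Y_{i,t}=L_{i,t-1}+Z_{i,t}$.
\item Play an action $I_t\in\arg\min_i Y_{i,t}$.
\end{enumerate}
\caption{The random-walk forecaster of Devroye, Lugosi and Neu.}
\label{alg}
\end{algorithm}

The rule for breaking ties may be randomized and may depend on the past. We
only use that $\bX_t$ is independent of $(\bX_s,I_s)_{s<t}$. Probability and
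expectation conditional on this past are denoted by $\Prob_t$ and $\E_t$. We
also set $\ell_{i,0}=Y_{i,0}=0$ and $I_0=1$.

The idea of the proof is visible with two actions and zero losses. The leader
at time $t$ has descended by an amount of order $\sqrt t$, and by symmetry
each of its $t$ steps contributes equally. Its last step therefore has mean
of order $-1/\sqrt t$. But if the walks were level at time $t-1$, that step
is the smaller of two coin flips and has mean $-1/4$. So the walks are level
with probability only $O(1/\sqrt t)$.

\section{Performance bounds}

Run the algorithm for one extra round to define $I_{n+1}$, and let
\[
C_n^+=\sum_{t=1}^{n+1}\II{I_t\ne I_{t-1}}~,
\qquad\text{so that}\qquad C_n\le C_n^+\le C_n+2~.
\]

\begin{theorem}\label{th:main}
For every loss sequence and every tie-breaking rule, Algorithm~\ref{alg}
satisfies $\E C_n\le4\sqrt{2n\log N}$ and
\[
\E R_n\le 2\E C_n^+\le 8\sqrt{2n\log N}+4~.
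\]
\end{theorem}

\noindent{\bf Remark.}
Theorem~1 of \cite{DLN13} is this chain of inequalities with $16\log n+16$ in
place of $4$. Its middle term is printed as $2\E C_n$, but the proof given
there uses the symbol $C_n$ for the sum that we call $C_n^+$. Some boundary
correction is necessary, since $\E R_n\le2\E C_n$ is false when read
literally. For $n=1$ and $N=2$ we have $C_1=0$, while giving loss $1$ to the
likelier choice and loss $0$ to the other makes $\E R_1\ge1/2$.

We begin with the reduction of regret to switches. Section~\ref{sec:switch}
contains the new argument, and completes the proof when ties go to the
smallest index. Section~\ref{sec:ties} is needed only for other tie-breaking
rules.

\subsection{From regret to switches}

This step is the usual ``be-the-leader'' argument \cite{KV05,DLN13}, written
as a telescoping sum.

\begin{lemma}\label{lem:regret}
$\E R_n\le2\E C_n^+$.
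\end{lemma}

\begin{IEEEproof}
The increments $h_{i,t}=Y_{i,t}-Y_{i,t-1}=\ell_{i,t-1}+X_{i,t}$ lie in an
interval of length $2$. Since $I_{t-1}$ is a leader at time $t-1$,
\[
Y_{I_t,t}-Y_{I_{t-1},t-1}\ \ge\ h_{I_t,t}\ \ge\
h_{I_{t-1},t}-2\,\II{I_t\ne I_{t-1}}~.
\]
Summing over $t=1,\dots,n+1$ gives, for each fixed $i$,
\[
L_{i,n}+Z_{i,n+1}\ \ge\ Y_{I_{n+1},n+1}\ \ge\
\widehat L_n+\sum_{t=1}^{n+1}X_{I_{t-1},t}-2C_n^+~.
\]
Take expectations, noting that $Z_{i,n+1}$ and each $X_{I_{t-1},t}$ have mean
zero.
\end{IEEEproof}

\subsection{Counting the switches}\label{sec:switch}

Put $\eps_t=\sqrt{(\log N)/(2t)}$. Since
$\sum_{t=1}^n\eps_t\le\sqrt{2n\log N}$, it remains to show that
\begin{equation}\label{eq:goal}
\E C_n\le4\sum_{t=1}^n\eps_t~.
\end{equation}
We first show that an action chosen from the current positions of the walks
has an almost unbiased last step.

\begin{lemma}\label{lem:upper}
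If the action $J$ is a function of $\bZ_t$, then $\E[-X_{J,t}]\le\eps_t$.
\end{lemma}

\begin{IEEEproof}
The vectors $\bX_1,\dots,\bX_t$ are i.i.d.\ with sum $\bZ_t$, so
$\E[\bX_t\mid\bZ_t]=\bZ_t/t$ by symmetry. Hence
\[
\E[-X_{J,t}]=\frac{\E[-Z_{J,t}]}{t}\le\frac{\E\max_i(-Z_{i,t})}{t}\le\eps_t~.
\]
The last step is the standard maximal inequality. Indeed,
$\E e^{-\lambda Z_{i,t}}=\cosh^t(\lambda/2)\le e^{\lambda^2t/8}$, so by
Jensen's inequality the expected maximum is at most
$\inf_{\lambda>0}\left(\frac{\log N}{\lambda}+\frac{\lambda t}{8}\right)=t\eps_t$.
\end{IEEEproof}

Now fix $t\ge1$ and look at the scores just before the walks move. These are
$M_i=L_{i,t-1}+Z_{i,t-1}$. They are determined by the past, and
\begin{equation}\label{eq:mid}
Y_{i,t-1}=M_i-\ell_{i,t-1}~,\qquad Y_{i,t}=M_i+X_{i,t}~.
\end{equation}
With $m=\min_iM_i$, our {\sl lead pack} is
\[
A_t=\{i: M_i<m+1\}~.
\]
Say that $i$ {\sl drops} if $X_{i,t}=-1/2$. By \eqref{eq:mid},
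\begin{equation}\label{eq:drop}
Y_{i,t}<m+\tfrac12
\quad\Longleftrightarrow\quad
i\in A_t\text{ and $i$ drops.}
\end{equation}

\begin{lemma}\label{lem:lower}
Any leader $J$ at time $t$ satisfies $\E_t[-X_{J,t}]\ge\frac12-2^{-|A_t|}$.
Consequently,
\[
\Prob[|A_t|>1]\le4\eps_t~.
\]
\end{lemma}

\begin{IEEEproof}
With conditional probability $1-2^{-|A_t|}$ some member of the pack drops,
and then every leader drops, by \eqref{eq:drop}. This proves the first claim,
because $\E_t[-X_{J,t}]=\Prob_t[J\text{ drops}]-\frac12$. The lower bound is
at least $\frac14\II{|A_t|>1}$. The second claim follows by taking
expectations and applying Lemma~\ref{lem:upper} to the leader of smallest
index.
\end{IEEEproof}

By \eqref{eq:mid}, an action outside $A_t$ cannot score strictly less than a
minimizer of $M$, either at time $t-1$ or at time $t$. So if ties never
occur, both $I_{t-1}$ and $I_t$ lie in $A_t$, and
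\[
\Prob[I_t\ne I_{t-1}]\le\Prob[|A_t|>1]\le4\eps_t~,
\]
which gives \eqref{eq:goal}. This also covers the rule that gives ties to the
smallest index. Starting each $L_{i,\cdot}$ from $i\delta$ instead of $0$,
for a small enough $\delta>0$, removes all ties, changes none of
$I_1,\dots,I_n$, and does not affect Lemmas~\ref{lem:upper}
and~\ref{lem:lower}.

\subsection{Breaking ties arbitrarily}\label{sec:ties}

For a general rule we apply the same two lemmas to two leaders at once. Let
$T_t$ be the event that there is more than one leader at time $t$. The next
lemma gives $\Prob[I_t\ne I_{t-1}]\le3\eps_t+\eps_{t-1}$ for $t\ge2$. Summing
yields \eqref{eq:goal}, and hence Theorem~\ref{th:main} in full.

\begin{lemma}\label{lem:ties}
For every $t\ge1$,
\[
\Prob[T_t]\le2\eps_t
\qquad\text{and}\qquad
\Prob[I_t\ne I_{t-1}]\le3\eps_t+\tfrac12\Prob[T_{t-1}]~.
\]
\end{lemma}

\begin{IEEEproof}
Fix a list of the actions in nonincreasing order of $\ell_{i,t-1}$, and let
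$J$ and $J'$ be the first and the last leader at time $t$ on this list. Put
$b=\E_t[-X_{J,t}]$, $b'=\E_t[-X_{J',t}]$ and $p=2^{-|A_t|}$. By
Lemma~\ref{lem:lower}, $b,b'\ge\frac12-p\ge0$. The list is deterministic, so
Lemma~\ref{lem:upper} gives $\E b,\E b'\le\eps_t$. It therefore suffices to
prove
\begin{equation}\label{eq:cond}
\Prob_t[T_t]\le b+b'
\qquad\text{and}\qquad
\Prob_t[I_t\ne I_{t-1}]\le2b+b'+\tfrac12\II{T_{t-1}}~.
\end{equation}

Suppose that $|A_t|>1$, so that $p\le1/4$. Each member of the pack is, with
probability $p$, the only member to drop, and is then the sole leader by
\eqref{eq:drop}. Thus $\Prob_t[T_t]\le1-2p\le b+b'$. If $I_{t-1}\in A_t$, a
switch has probability at most $1-p\le3(\frac12-p)\le2b+b'$.

Suppose that $A_t=\{k\}$. A leader $j\ne k$ must have
$X_{k,t}-X_{j,t}\ge M_j-M_k\ge1$. Hence
$\Prob_t[J\ne k]\le\E_t[X_{k,t}-X_{J,t}]=b$, and likewise
$\Prob_t[J'\ne k]\le b'$. So $k$ is the sole leader except with probability
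at most $b+b'$. This bounds the probability of a tie and, if
$I_{t-1}\in A_t$, that of a switch.

It remains to prove the second inequality of \eqref{eq:cond} when
$i=I_{t-1}\notin A_t$. For any minimizer $k$ of $M$, the inequality
$Y_{i,t-1}\le Y_{k,t-1}$ and \eqref{eq:mid} give
\[
1\le M_i-M_k\le\ell_{i,t-1}-\ell_{k,t-1}\le1~.
\]
Equality holds throughout. Thus $T_{t-1}$ occurs, $M_i=m+1$, and $i$ is
listed before every minimizer of $M$. If $i$ drops, its score is $m+\frac12$,
and any action that does not drop either scores more, or scores the same and
is listed later. So $J$ drops whenever $i$ does. By \eqref{eq:drop}, it also
drops whenever $k$ does. Hence $b\ge\frac34-\frac12=\frac14$, and
$2b+b'+\frac12\II{T_{t-1}}\ge1$, as required.
\end{IEEEproof}

\end{document}
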